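# Outlasting the swing: can one district map on a grid keep the efficiency gap small as the vote moves?

Claude

*Autonomous unpublished manuscript*

## Abstract

A district map serves for many elections, but algorithms that minimize the efficiency gap fit it to one. We ask whether a single map can stay nearly optimal as the vote swings. We use the grid model of Chatterjee et al. [1], with connected districts of exactly equal population. The state is a rectilinear polygon of thickness $w$, such as a rectangle with shorter side $w$, and its cells have equal populations. The number of districts divides the number of cells and is at most $c\varepsilon^4w$, where $c>0$ is an absolute constant. We prove the following.

▷ Suppose that each cell holds one voter, and that voters change sides in an arbitrary known order. Then one map is within $\varepsilon$ of the minimum normalized efficiency gap *at every statewide vote share*. For fixed $\varepsilon$, it can be found in polynomial time.

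▷ In the same model, on large squares with many districts, a symmetric linear seats–votes rule can be approximated for every arrangement of voters *if and only if its slope is at least 2*. The zero-gap rule is the only curve with this guarantee whose slope never exceeds 2.

▷ Suppose instead that cells have arbitrary vote shares, with mean absolute deviation $\mu$ from their median. Then one map is nearly optimal under all uniform swings that end within $\mu/2-\varepsilon$ of a tie. The bound $\mu/2$ cannot be improved in general.

## 1 Introduction and Motivation

The efficiency gap of Stephanopoulos and McGhee [3] measures partisan gerrymandering by comparing the votes that two parties waste. With equal district populations, it vanishes when a party with vote share $V$ receives the seat share $2V-\frac12$. Chatterjee, DasGupta, Palmieri, Al-Qurashi and Sidiropoulos [1] formalized its minimization on a grid. They proved that the problem is hard, gave algorithms for restricted cases, and redrew four states using the returns of 2012.

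Two concerns remain once such a map is drawn. First, the next election will be different. A map with zero gap today may have only safe seats, and then every point of swing adds two points of gap. A lasting map needs its districts to change hands one at a time, at evenly spaced values of $V$.

Second, the factor 2 looks arbitrary. It comes from one way of counting wasted votes, and other ways give other factors [4, 5].

We therefore ask: *which seats–votes curves can connected districts deliver, wherever the voters live?* On the square grid with one voter per cell, the efficiency gap's curve turns out to be the flattest one that can always be delivered.

### 1.1 Informal Overview of the Results and Their Significance

In our main model, each cell holds one voter and the voters are ranked by their readiness to support Party A. The ranking may be arranged on the map in any way.

▷ Section 3 gives a ranking for which a party with slightly less than a quarter of the vote cannot win any large district (Theorem 1). So a curve that can always be delivered must climb from 0 to 1 between $V=\frac14$ and $V=\frac34$.

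▷ Sections 4 and 5 show how to make that climb at a constant rate. We first design the composition of each district, and then draw connected districts with those compositions.

▷ Section 6 draws the conclusions. For a state of thickness $w$ and $\kappa$ districts, one map is within $O((\kappa/w)^{1/4})$ of the optimal normalized gap in all elections consistent with the ranking (Theorem 6). Theorem 7 characterizes the slope 2, and Theorem 8 treats uniform swings.

On a square with $N$ cells, the construction allows order $\sqrt N$ districts. This order is best possible (Remark 1).

### 1.2 Some Remarks on Earlier Work and on the Methods

▶ The closest algorithmic results are in [1]. One treats two districts of approximately equal population under a stability assumption. Another treats $y$-convex districts in time exponential in $\kappa$. Further hardness results appear in [2]. All of these concern a single election. Duchin and Schoenbach [5] search empirically for maps that perform well over several elections. We know of no earlier worst-case guarantee, for connected districts on a grid, that keeps the efficiency gap small along a whole swing.

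▶ Without geography, the design of seats–votes curves is well understood. Coate and Knight [6] study when a target curve can be implemented. Ranked voters under a common shock are a standard model [7, 8], and the attainable distributions of district means and medians are characterized in [9, 10]. In that setting proportional representation is attainable, by grouping voters of consecutive rank. Theorem 7 shows that connectivity on the grid raises the least guaranteed slope to exactly 2.

▶ Our districts are connected but not compact. Alexeev and Mixon [11] show that compactness can conflict with a small gap even in one election. Our constants are not optimized, and the results are meant for fine grids.

▶ Several tools are borrowed. Thin frames that keep two districts connected across small tiles come from the canonical solutions of [1]. Repeated use of the Hobby–Rice theorem [13] is familiar from necklace splitting [14], and Soberón [12] discusses equipartition theorems as tools for districting. Inequality (2) also follows from Hanan's theorem on Steiner trees [15]. Splicing cycles along a spanning tree and rounding at a vertex of a polytope are standard.

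## 2 Formalization of the Problem of Minimizing the Efficiency Gap Under Swings

The state $\mathcal P$ is a rectilinear polygon with $N$ unit cells of equal population. Two cells are adjacent if they share a side. Let $\kappa\ge2$ divide $N$, and put $D=N/\kappa$. A *$\kappa$-equipartition* divides $\mathcal P$ into connected districts $Q_1,\dots,Q_\kappa$ of $D$ cells each. Ties go to Party A.

If A has vote share $V$ and wins $z$ districts, then by [1, Lemma 1] the normalized efficiency gap is

$$\left|2V-\tfrac12-\tfrac z\kappa\right|. \tag{1}$$

Let $\gamma_\kappa(V)$ be the minimum of (1) over $z\in\{0,\dots,\kappa\}$. No map has a smaller gap. The function $\gamma_\kappa$ is 2-Lipschitz, and it is at most $1/(2\kappa)$ on $[\frac14,\frac34]$. Define the *targets*

$$m_j=\tfrac14+\left(j-\tfrac12\right)\Delta\qquad(1\le j\le\kappa),\qquad \Delta=\tfrac1{2\kappa}.$$

The minimum is attained at $z_0(V)=|\{j:m_j\le V\}|$.

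**Thickness.** We call $\mathcal P$ *$w$-thick* if it is a connected union of rectangles cut out by horizontal and vertical lattice lines, with consecutive parallel lines at least $w$ apart. An $m\times n$ rectangle is $\min(m,n)$-thick.

**Rankings.** Suppose that each cell holds one voter. A *ranking* numbers the cells from 1 to $N$. For $V\in[0,1]$, let $A_V$ be the set of cells of rank at most $VN$. In *election $V$*, exactly these cells vote for A. Every nested family of elections arises from some ranking.

Our problem is to find one $\kappa$-equipartition whose gap is close to $\gamma_\kappa(V)$ in every election $V$. Throughout, constants in $O(\cdot)$ are absolute.

## 3 Impossibility Results: What No Map Can Guarantee

**Theorem 1.** *For every $\delta>0$ there is a $D_0$ such that every sufficiently large square has a ranking with the following property. Party A loses every connected set of at least $D_0$ cells when $V\le\frac14-\delta$, and wins every such set when $V\ge\frac34+\delta$.*

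**Proof.** Identify cells with points of $\mathbb Z^2$, and let $\Lambda=(2\mathbb Z)^2$. Every finite connected set $Q$ satisfies

$$|Q|-1\ \ge\ 2\,(|Q\cap\Lambda|-1). \tag{2}$$

To see this, take a spanning tree of $Q$ and apply the two maps that halve both coordinates, one rounding down and the other rounding up. Each tree edge is collapsed by exactly one map. Both maps are injective on $\Lambda$ and give connected images. So each leaves at least $|Q\cap\Lambda|-1$ edges uncollapsed.

Choose $q$ with $\frac14(1-1/q)^2>\frac14-\delta$. Call a row or column a *wall* if its index is divisible by $2q$. Let $S$ consist of the points of $\Lambda$ on no wall.

Let $Q$ be connected with $|Q|\ge D_0=100q^2$. Removing the walls leaves components of fewer than $4q^2$ cells, each adjacent to a wall cell of $Q$. Hence $Q$ has at least $|Q|/(16q^2+1)>5$ wall cells. Every wall cell equals or is adjacent to a point of $\Lambda\setminus S$, so at least two such points lie in or next to $Q$. Adding these two points to $Q$ and applying (2) gives $|Q|+1\ge2(|Q\cap S|+1)$. Thus $S$ is a strict minority of $Q$.

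The same holds for the disjoint set $S'=S+(1,1)$. Both sets have density greater than $\frac14-\delta$. Rank $S$ first and $S'$ last. ∎

**Remark 1 (the number of districts must be limited).** Let $8\mid n$, rank the $n\times n$ square column by column, and take $\kappa=4n$. At $V=\frac34$, a district won by A has at most $n/8$ cells outside $A_V$, so it lies in the first $7n/8$ columns. Every map therefore has gap at least $\frac18$, although $\gamma_\kappa(\frac34)=0$.

**Remark 2 (unrelated elections cannot all be served).** On the $n\times n$ square with $\kappa\le n$, take 600 elections in which every vote independently goes to A with probability $\frac25$. By Hoeffding's inequality, A wins a given set of $D$ cells in 150 or more of them with probability at most $2^{600}e^{-3D}$. There are at most $N\cdot16^D$ connected sets of that size. So with probability tending to 1, every map gives A less than a quarter of the seats in some election. Its gap there is at least $\frac1{20}-o(1)$.

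## 4 Mathematical Properties of Shared Zones: Attainable District Medians

Color the rows of a region in the repeating pattern *red, free, blue, free*. Each free cell touches both a red row and a blue row, so it can join either color. If the pattern is shifted at random, every voter can be sent to the color of our choice with probability $\frac34$. In this section we ignore geometry and work out what this operation can achieve.

Represent the ranks by the interval $[0,1]$.

**Definition (zones and designs).** A *zone* is a triple $(\lambda,u,a)$ with $\lambda\ge\frac13$ and $u,a\in[\frac14,\frac34]$. Its *profile* $r$ equals $a$ on $[0,u]$ and $1-a$ on $(u,1]$. It gives the density $\lambda r$ to one district and $\lambda(1-r)$ to another.

A *$k$-cycle*, for $k\in\{2,4,6\}$, has $k$ districts and $k$ zones. Zone $i$ is shared by districts $i$ and $i+1$, modulo $k$. The density $g_j$ of district $j$ is the sum of its two contributions, and we require $\int_0^1g_j=1$.

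A *design* is a collection of cycles and of single districts with density 1.

Every profile has mean in $[\frac38,\frac58]$. Also $\max g_j\le3\min g_j$, so $g_j\ge\frac13$. A district changes hands when $V$ passes the median of its density, so we want a design with medians $m_1,\dots,m_\kappa$.

For $y<\frac12$, the *pair $y$* means two districts with medians $y$ and $1-y$, called lower and upper. Put

$$I(m)=\left[\frac{2m}{9m-1},\ \frac{6m}{9m+1}\right].$$

For $\frac14\le m<\frac13$, these intervals grow with $m$ and lie in $(\frac13,\frac12)$.

**Lemma 2.**

*(a) If $\frac13\le y<\frac12$, the pair $y$ forms a 2-cycle.*

*(b) If $\frac3{10}\le m<\frac13$ and $1-2m\le y<\frac12$, the pairs $m,y$ form a 4-cycle.*

*(c) If $\frac14\le m<\frac13$ and $y_1,y_2\in I(m)$, the pairs $m,y_1,y_2$ form a 6-cycle. So do the pairs $\frac27,\frac5{14},\frac37$.*

**Proof.** The two districts of a pair $y$ will have mirror-image densities, and the lower density will be constant on $[0,y]$. Call this constant the *height* of the pair. The medians are correct exactly when the height is $1/(2y)$. We use two ingredients.

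An *inner zone* $(2s,\frac12,a)$ is shared by the two districts of one pair. It gives each of them mass $s$, and adds any chosen amount in $[s/2,3s/2]$ to the height. It requires $s\ge\frac16$.

A *coupling* of the pairs $m$ and $y$ consists of a zone $(\lambda,u,\frac34)$ with $m\le u\le\frac12$, together with its mirror image. The zone gives $\lambda r$ to the lower district of $m$ and $\lambda(1-r)$ to the upper district of $y$. The coupling adds $3\lambda/4$ to both heights. It gives mass $\lambda(1+2u)/4$ to each district of $m$, and mass $\lambda(3-2u)/4$ to each district of $y$.

If an inner zone supplies the remaining mass $s=1-\lambda(3-2u)/4$ of the pair $y$, then the height of that pair can be any number in

$$\left[\frac12+\frac{\lambda(3+2u)}8,\ \ \frac32-\frac{3\lambda(1-2u)}8\right]. \tag{3}$$

(a) Two inner zones with $s=\frac12$ give any height in $[\frac12,\frac32]$.

(b) Use one coupling with $\lambda=4/(3+2u)$, and complete each pair by an inner zone. Both remaining masses are at least $\frac13$. Put

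$$\beta(u)=\frac{3(1-2u)}{2(3+2u)}.$$

With the largest contribution from its inner zone, the pair $m$ has height $\frac32+\beta(u)$. The interval (3) becomes $[1,\frac32-\beta(u)]$.

We have $\beta(\frac12)=0$, and the inequality $\beta(m)\ge\frac1{2m}-\frac32$ simplifies to $m\ge\frac3{10}$. So some $u\in[m,\frac12]$ gives the pair $m$ the correct height. Then $1/(2y)$ lies in (3) whenever $\frac m{6m-1}\le y\le\frac12$. This condition holds because

$$(1-2m)(6m-1)-m=(4m-1)(1-3m)\ge0.$$

(c) Couple $m$ with each $y_i$, using $u=3m-\frac12$ and $\lambda_1+\lambda_2=\frac2{3m}$. The districts of $m$ then have mass 1 and height $1/(2m)$. Complete each pair $y_i$ by an inner zone.

For $\lambda_1=\lambda_2$, the remaining mass is $\frac32-\frac1{3m}\ge\frac16$. The interval (3) is $[\frac{9m+1}{12m},\frac{9m-1}{4m}]$, which contains $1/(2y_i)$.

For $m=\frac27$, take $\lambda_1=\frac{14}{15}$ and $\lambda_2=\frac75$ instead. The remaining masses are $\frac7{15}$ and $\frac15$. The intervals (3) are $[\frac{14}{15},\frac75]$ and $[\frac{23}{20},\frac{27}{20}]$, which contain the required heights $\frac75$ and $\frac76$. ∎

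**Lemma 3.** *For every $\kappa\ge2$ there is a design with medians $m_1,\dots,m_\kappa$. The same holds after deleting equally many targets from each end.*

**Proof.** Let $e$ be the number of targets below $\frac13$. It suffices to place each of these in a cycle of type (b) or (c), using distinct partners from $[\frac13,\frac12)$. Unused pairs form 2-cycles, and a target equal to $\frac12$ forms a single district. For $\kappa\le3$ we have $e=0$.

For $6\le\kappa\le9$ we have $e=1$, and Lemma 2(c) applies. The case $\kappa=7$ is listed there, and the others are as follows.

| $\kappa$ | $m_1$ | $I(m_1)$ | partners |
|---|---|---|---|
| 6 | 7/24 | [14/39, 14/29] | 3/8, 11/24 |
| 8 | 9/32 | [18/49, 54/113] | 13/32, 15/32 |
| 9 | 5/18 | [10/27, 10/21] | 7/18, 4/9 |

In the remaining cases $m_e\ge\frac3{10}$. This is immediate for $\kappa=4,5$, where $e=1$. For $\kappa\ge10$ we have $e\ge2$, and so $m_e\ge\max(\frac14+\frac32\Delta,\frac13-\Delta)\ge\frac3{10}$.

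*Targets $m_j$ with $j<e$.* Here $\kappa\ge10$. The function $\sigma(m)=|I(m)|-2(m-\frac14)$ is concave on $[\frac14,\frac13]$, and

$$\sigma(\tfrac14)=\tfrac4{65}>\tfrac1{20},\quad \sigma(\tfrac{11}{40})=\tfrac{836}{8201}-\tfrac1{20}>\tfrac1{20},\quad \sigma(\tfrac3{10})=\tfrac{84}{629}-\tfrac1{10}>\tfrac1{30},\quad \sigma(\tfrac13)=0.$$

It follows that $\sigma(m_j)\ge\Delta$ in each of three cases:

- If $j=1$, then $m_j\le\frac{11}{40}$ and $\Delta\le\frac1{20}$.
- If $j\ge2$ and $m_j<\frac3{10}$, then $\Delta<\frac1{30}$.
- If $m_j\ge\frac3{10}$, then $\sigma(m_j)\ge\frac13-m_j>\Delta$.

Thus $|I(m_j)|\ge2j\Delta$, so $I(m_j)$ contains at least $2j$ targets. For $j=1,\dots,e-1$ in turn, choose two unused ones and apply Lemma 2(c).

*The target $m_e$.* Write $\frac13-m_e=\theta\Delta$. Then $\theta=\frac\kappa6-e+\frac12>0$, and $6\theta$ is an integer. The number of unused targets in $[\frac13,\frac12)$ is

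$$\lfloor\kappa/2\rfloor-e-2(e-1)=\lfloor3\theta+\tfrac12\rfloor\ge3\theta.$$

The largest of them is therefore at least $m_e+3\theta\Delta=1-2m_e$, and Lemma 2(b) applies.

Finally, delete pairs starting from the outermost. When a pair below $\frac13$ is deleted, its partners become 2-cycles. Once all such pairs are gone, only 2-cycles and at most one single district remain. ∎

## 5 Efficient Algorithms for Drawing the Districts

### 5.1 Cutting the State into Connected Representative Samples

A zone must have almost the same distribution of ranks as the whole state. The next lemma provides many connected sets of this kind, with an error that does not grow with their number.

We use the Hobby–Rice theorem [13]: given $k$ integrable functions on an interval, one can make at most $k$ cuts and label the pieces alternately so that each function has the same integral over both labels.

**Lemma 4.** *Let $K$ and $W$ be powers of two with $K\le W/8$. Let $G$ be a connected union of $M$ squares of a grid with spacing $W$. Let $f_1,\dots,f_d$ assign weights in $[0,1]$ to its cells. Then $G$ has a partition into connected sets $R_1,\dots,R_K$ such that*

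$$f_i(R_j)=f_i(G)/K+O(dMW)\qquad\text{for all }i,j.$$

*Moreover, the leftmost column of $G$ contains $K$ consecutive cells, the $j$th of which lies in $R_j$. The partition can be found in time $|G|^{O(d)}$.*

**Proof.** Let $L$ be the vertical line bounding $G$ on the left. For a power of two $b\le K$, a *block* at scale $b$ is a square of the aligned grid with spacing $b$.

A *path* is a sequence of distinct blocks, with consecutive blocks adjacent, that enters its first block and leaves its last block through $L$. A *chain* is a path together with some rectangles, called *beads*, that are disjoint from the path and from each other. Each bead is an even number of blocks wide and high. Each bead has its own *hinge*: two consecutive blocks of the path that lie against one side of the bead. In particular, a chain is connected.

To *peel* a bead with hinge $p,p'$, let $q,q'$ be the bead's blocks next to $p,p'$. Replace the step $p\to p'$ by a detour that enters at $q$, goes the long way around the bead's boundary cycle to $q'$, and leaves to $p'$. The rest of the bead, its *core*, is empty or is a rectangle with even sides. **Peeling changes sides:** if the bead was to the left of $p\to p'$, then its core is to the right of the detour, and conversely.

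For $\ell=0,\dots,\log_2K$, we partition $G$ into $2^\ell$ chains at scale $b=K/2^\ell$. Each chain will have at most $M+2(d+1)\ell$ beads, with sides at most $W2^{-\lfloor\ell/2\rfloor}$.

*Level 0.* Take the boundary cycles of blocks of the $M$ squares, and a spanning tree of the squares. For each tree edge, replace the middle steps of the two facing sides by the two steps across. This gives one cycle. Delete the middle step of one side lying along $L$ to obtain a path. The interiors of the squares are the beads. For each, the second and third blocks of a side of its square form a hinge.

*Splitting a chain.* We describe the step for even $\ell$. For odd $\ell$, exchange horizontal and vertical in steps 1–3. Suppose that the chain has $h$ beads.

1. Peel every bead. Cut each nonempty core vertically into at most two rectangles, each an even number of blocks wide and at most half as wide as the bead was.

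2. Lay these rectangles side by side. Apply the Hobby–Rice theorem to the $d$ weights, each spread evenly within cells, and to one more function that gives every rectangle mass 1. Call the labels *left* and *right*. Move each cut to the nearest even block position in its rectangle, and call the nonempty pieces *slabs*. Each label receives at most $h$ uncut rectangles and at most $2(d+1)$ other slabs.

3. The path runs straight along the whole top or the whole bottom of each core, since only one step of the surrounding cycle is missing. This gives every slab its own hinge. If a slab lies on the side of the path opposite to its label, peel it and replace it by its core. Every remaining rectangle now touches a straight block of the path on the side named by its label.

4. Cut the path along its center line. A straight block gives two quarters to each side. A turning block gives one quarter to the inner side and three to the outer side. We obtain a left path and a right path at scale $b/2$. Each rectangle becomes a bead of the path named by its label. Its hinge consists of the two quarters of the straight block that touch it.

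The bounds on the number and sides of the beads are preserved. The two new paths share the old entrance on $L$. So at scale 1 we have $K$ connected sets with consecutive entrances, as required.

*The error.* Put

$$\Pi_\ell=\bigl(M+2(d+1)(\ell+1)\bigr)\,W2^{-\lfloor\ell/2\rfloor}.$$

Peeling moves $O(b\Pi_\ell)$ cells into the path. Rounding the cuts relabels an area of $O(b\Pi_\ell)$.

The center line of the path, closed along $L$, is a simple rectilinear polygon with two convex corners on $L$. Hence the numbers of left and right turns of the path differ by exactly 2. Step 4 therefore halves the area of the path up to $O(b^2)=O(b\Pi_\ell)$.

Let $X$ be either the area of a chain's path or the $f_i$-weight of its beads. We have shown that each child has $X'=X/2+O(b\Pi_\ell)$. Since $b$ also halves, $X/b$ changes by $O(\Pi_\ell)$. The total change over all levels is $O(\sum_\ell\Pi_\ell)=O(dMW)$.

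At level 0, the ratio $X/b$ is $O(MW)$ for the path and $f_i(G)/K+O(MW)$ for the beads. At the last level $b=1$, which gives the claimed estimate.

Rounded cuts with the stated bounds can be found by exhaustive search in time $|G|^{O(d)}$. ∎

### 5.2 Turning a Design into an Exact Equipartition

**Lemma 5.** *There are absolute constants $c_0,t_0>0$ with the following property. Let $\mathcal P$ be $w$-thick, let $t\ge t_0$ be an integer, and let $\kappa\le c_0w/t^4$ divide $N$. For every ranking and every design with densities $g_1,\dots,g_\kappa$, some $\kappa$-equipartition satisfies*

$$\frac{|Q_j\cap A_V|}{D}=\int_0^Vg_j+O(1/t)\qquad\text{for all }j\text{ and }V.$$

*For a design with rational parameters of polynomial bit length, it can be found in time $N^{O(t)}$.*

**Proof.** We take $c_0\le1$. Since $N\ge w^2$, we have $D\ge wt^4\ge t^8$.

*Step 1: representative regions.* Add grid lines so that all spacings lie in $[w,2w)$. Then $\mathcal P$ consists of $M\le N/w^2$ rectangles. Choose a power of two $W$ with $t\le w/W<2t$, and divide each spacing into $W$ nearly equal integer parts. This cuts $\mathcal P$ into *tiles* with sides in $[t,4t]$.

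Choose a power of two $K$ with $100\kappa t\le K<200\kappa t$. For small $c_0$ we have $K\le W/8$. Apply Lemma 4, treating tiles as cells, to the weights

$$f_i(X)=|X\cap A_{i/t}|/(16t^2),\qquad i=1,\dots,t.$$

Counted in original cells, the error is $O(t^3MW)=O(t^2N/w)$. For small $c_0$ this is at most $N/(Kt)$. Hence each $R_j$ has at most $2N/K\le D/(50t)$ cells. By monotonicity in $V$, every union $Z$ of these sets satisfies

$$|Z\cap A_V|=(V+O(1/t))\,|Z|\qquad\text{for all }V. \tag{4}$$

Call the $K$ consecutive leftmost tiles from Lemma 4 the *entry tiles*.

Lay $R_1,\dots,R_K$ along $[0,N]$ as intervals of lengths $|R_j|$. Call each cycle or single district of the design a *group*. Assign consecutive intervals of $[0,N]$ to the groups, with length $kD$ for a group of $k$ districts. Subdivide the interval of a cycle into lengths $\lambda_iD$, one for each zone, in order.

At each boundary between groups, reserve a centered *buffer* of length $D/t$, shortening its two neighbors. Then move every endpoint to the nearest endpoint of some $R_j$. It moves by at most $D/(100t)$.

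Each interval now represents a *region*: a connected set of tiles that contains a run of entry tiles and satisfies (4). Give buffers and single districts the profile with $u=a=\frac12$.

*Step 2: connected red and blue parts.* Trim the two leftmost cell columns from every entry tile. The trimmed cells form the *margin*, which has $O(Kt)=O(D/t)$ cells. They still count toward the sizes of their regions. Color the rest of each tile as follows.

- Its outer ring of cells is blue.
- Its second ring is red, except for one blue cell directly above that ring's lower right corner.
- In the rectangle inside the two rings, the rightmost column is blue.
- The rest of that rectangle is colored by rows in the pattern red, free, blue, free, in any of its four phases. A free top or bottom row is made red.

Red rows meet the second ring. Blue rows meet the blue column, which reaches the outer ring through the gap in the second ring. Each free cell has a fixed neighbor of each color. So both colors are connected within the tile, however the free cells are colored.

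In each region, choose a spanning tree of the tiles. For every tree edge, turn red the two outer-ring cells at the middle of the common side. This connects the red cells of the region. It also splices the blue outer rings into one cycle.

Turn one more outer-ring cell red, at the middle of the left side of an entry tile of the region. Call it the *port*. The blue cycle becomes a path, so the blue part stays connected. The port touches the margin, and the blue parts of consecutive regions touch at their entry tiles.

*Step 3: the profile.* Consider a region $Z$ whose profile $r$ has parameters $u,a$. In each tile, choose the phase uniformly at random. With probability $2a-\frac12$, color its free cells in $A_u$ red and its other free cells blue. Otherwise, do the opposite.

Apart from $O(t)$ cells per tile, a cell is red with probability $a$ if it lies in $A_u$, and with probability $1-a$ otherwise. By (4), the expected number of red cells in $Z\cap A_V$ is

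$$\left(\int_0^Vr+O(1/t)\right)|Z|. \tag{5}$$

Each tile has eight options. Consider all choices of a distribution on these options for each tile that preserve the $t$ expectations at $V=i/t$. These choices form a polytope. At a vertex, the number of positive coordinates is at most $t$ plus the number of tiles, so at most $t$ tiles remain random. Fix those arbitrarily.

This changes the counts by $O(t^3)=O(|Z|/t)$. By monotonicity, the actual red counts satisfy (5) for all $V$. The blue counts satisfy the same estimate with $1-r$.

The fixed cells of each color make up a fraction $\frac14+O(1/t)$ of $Z$. By recoloring free cells one at a time, we can therefore move the size of either color to any integer in $[0.3|Z|,0.7|Z|]$.

*Step 4: the districts.* Consider a cycle with regions $Z_1,\dots,Z_k$, where $Z_i$ is shared by $Q_i$ and $Q_{i+1}$. Odd districts take the red parts and even districts take the blue parts. In Step 3 we orient each profile accordingly, replacing $a$ by $1-a$ if necessary.

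An even district is already connected. For odd $i>1$, give $Q_i$ the segment of the inner margin column between the ports of $Z_{i-1}$ and $Z_i$.

Give $Q_1$ the red part of the preceding buffer, if there is one. Also give it all remaining margin cells beside that buffer and beside $Z_1,\dots,Z_k$. The outer margin column connects its parts. Give $Q_k$ the blue part of the following buffer, if there is one.

A single district takes its whole region, the red part and margin of the preceding buffer, and the blue part of the following buffer. Now every cell is assigned, and every district is connected.

*Step 5: exact populations.* Adjust each buffer so that its blue cells, together with all cells of earlier regions, number exactly $D$ times the number of districts in earlier groups. The buffer has $(1\pm\frac1{50})D/t$ cells and needs $(\frac12\pm\frac1{100})D/t$ blue ones, so this is possible. Every group now has the correct total, and every district has $D+O(D/t)$ cells.

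In a $k$-cycle, adjust $Z_1,\dots,Z_{k-1}$ in turn to give $Q_1,\dots,Q_{k-1}$ exactly $D$ cells. Then $Q_k$ has $D$ cells as well. Since $k\le6$, each adjustment recolors $O(D/t)$ cells. It is possible because $|Z_i|\ge D/4$ and the red fraction of $Z_i$ is within $O(1/t)$ of $[\frac38,\frac58]$.

Buffers, margin and adjustments affect $O(D/t)$ cells per district. The lemma follows from (5) and $|Z_i|=\lambda_iD+O(D/t)$. Apart from Lemma 4, every step takes polynomial time. ∎

## 6 Maps That Withstand Swings

### 6.1 The Case of Ranked Voters

**Theorem 6.** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon<1$, let $\mathcal P$ be $w$-thick with one voter in each of its $N$ cells, and let $\kappa$ divide $N$ with $2\le\kappa\le c\varepsilon^4w$. For every ranking, there is one $\kappa$-equipartition whose normalized efficiency gap is at most*

$$\gamma_\kappa(V)+\varepsilon$$

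*in every election $V\in\{0,\frac1N,\dots,1\}$. It can be found in time $N^{O(1/\varepsilon)}$.*

In each election, this map is thus within $\varepsilon$ of the best map drawn for that election alone. Its gap is at most $\frac1{2\kappa}+\varepsilon$ throughout $\frac14\le V\le\frac34$.

**Proof.** Apply Lemma 5 to the design of Lemma 3, whose parameters are explicit rationals. All densities are at least $\frac13$. So for some $\delta=O(1/t)$, Party A wins $Q_j$ when $V\ge m_j+\delta$ and loses it when $V\le m_j-\delta$. Its number of seats satisfies

$$z_0(V-\delta)\le z(V)\le z_0(V+\delta). \tag{6}$$

Since $z_0$ rises in unit steps, $z(V)=z_0(V')$ for some $V'$ with $|V'-V|\le\delta$. By (1), the gap is at most $\gamma_\kappa(V')+2\delta\le\gamma_\kappa(V)+4\delta$. Choose $t=\Theta(1/\varepsilon)$ with $t\ge t_0$ and $4\delta\le\varepsilon$. ∎

**Definition (guaranteed curves).** A function $F:[0,1]\to[0,1]$ is *guaranteed* if the following holds for every $\varepsilon>0$. For all sufficiently large $\kappa$, and then all sufficiently large multiples $n$ of $\kappa$, every ranking of the $n\times n$ square has a $\kappa$-equipartition with $|z(V)/\kappa-F(V)|\le\varepsilon$ for all $V$.

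For $\rho>0$, let $F_\rho(V)$ be $\frac12+\rho(V-\frac12)$, truncated to $[0,1]$. Then $F_1$ is proportional representation, and $F_2$ is the rule prescribed by the efficiency gap.

**Theorem 7.** *The curve $F_\rho$ is guaranteed if and only if $\rho\ge2$. Moreover, $F_2$ is the only guaranteed curve with Lipschitz constant at most 2.*

**Proof.** By Theorem 1, a guaranteed curve is 0 on $[0,\frac14)$ and 1 on $(\frac34,1]$. This excludes $F_\rho$ for $\rho<2$. It also forces a 2-Lipschitz curve to equal $F_2$.

For $\rho\ge2$, choose $\kappa'\ge\kappa$ with the same parity as $\kappa$ and with $|\kappa'-\rho\kappa/2|\le2$. By Lemma 3, the central $\kappa$ of the targets for $\kappa'$ districts are the medians of a design. Their empirical distribution function converges uniformly to $F_\rho$ as $\kappa\to\infty$. Lemma 5 gives the analogue of (6) for these medians, with $\delta\to0$ as $n\to\infty$. ∎

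### 6.2 The Case of Uniform Swings

Now let the cells have equal populations and arbitrary vote shares. Let $v$ be A's statewide share, and let $\mu$ be the mean absolute deviation of the cell shares from their median. A *uniform swing to $V$* adds $V-v$ to A's share in every district. The resulting gap is given by (1).

**Theorem 8.**

*(a) Let $0<\varepsilon<1$, let $\mathcal P$ be $w$-thick, and let $\kappa$ divide $N$ with $2\le\kappa\le c\varepsilon^4w$. Then one $\kappa$-equipartition has gap at most $\gamma_\kappa(V)+\varepsilon$ under every uniform swing with $|V-\frac12|\le\frac\mu2-\varepsilon$.*

*(b) On a checkerboard of even side with cell shares $\frac12\pm\mu$, every $\kappa$-equipartition gives all seats to one party once $|V-\frac12|>\frac\mu2+\frac1D$.*

**Proof.** (a) Rank the cells by decreasing share, and let $h(x)$ be the share of the cell of rank $\lceil xN\rceil$. Then

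$$\int_0^1h=v,\qquad\int_0^{1/2}h-\int_{1/2}^1h=\mu.$$

A 2-cycle with two zones $(1,\frac12,a)$ gives its districts the shares $v\pm(2a-1)\mu$. So any two opposite offsets of size at most $\mu/2$ can be designed.

Let $\tilde m_j$ be $m_j$ truncated to $[\frac12-\frac\mu2,\frac12+\frac\mu2]$. Use 2-cycles, and a single district if $\kappa$ is odd, to design the shares $v+\frac12-\tilde m_j$. Apply Lemma 5. Each superlevel set of $h$ is an initial segment of the ranking, and $0\le h\le1$. Hence the actual shares differ from the designed ones by $O(1/t)$.

District $j$ therefore changes hands at $V=\tilde m_j+O(1/t)$. Take $t=\Theta(1/\varepsilon)$ large enough that this error is less than $\delta=\varepsilon/4$. For $|V-\frac12|\le\frac\mu2-\varepsilon$, the truncation does not affect (6), and we conclude as in Theorem 6.

(b) Suppose that a district has $p$ cells of one checkerboard color and $q$ of the other. Every edge of a spanning tree meets one of the $q$ cells, so $p+q-1\le4q$. Thus $p\le(3D+1)/4$, and likewise for $q$. The district's share is therefore within $\frac\mu2+\frac\mu{2D}$ of $\frac12$. ∎

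An evenly divided state with one voter per cell has $\mu=\frac12$. So, up to $\varepsilon$, the range $[\frac14,\frac34]$ appears in this model as well, with a different extremal example.

## 7 Conclusion and future research

On a sufficiently fine grid with one voter per cell and a known ranking, one map nearly minimizes the efficiency gap along an entire swing. The factor 2 also has a geometric meaning there: it is the least slope that connected districts can deliver for every arrangement of voters. This value comes from the square grid, and it would be interesting to find its counterpart for hexagonal cells.

Two further questions remain open. We have not characterized the nonlinear guaranteed curves whose slope exceeds 2 somewhere. We also do not know whether the error $O((\kappa/w)^{1/4})$ can be lowered to $O(\kappa/w)$.
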